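# How Heavy Can the Tails Be? Optimal Regret of Linear Bandits with a Margin, for Each Error Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under a margin condition, linear bandits with stochastic contexts and sub-Gaussian errors have logarithmic or even bounded regret. We ask which error distributions permit these rates, and what the optimal regret is for the others. Let $\alpha$ be the margin exponent, and let $\bar Z_t$ be the average of $t$ independent errors from a law $P$ with some finite moment above the first. Suppose that each arm is optimal on a well-conditioned set of contexts, and that the error law is known only up to a bounded reweighting of $P$. We prove that the minimax regret is of order $\sum_{t\le T}(\mathbb E|\bar Z_t|)^{1+\alpha}$. One algorithm attains this order for all $P$ and $\alpha$, without being given any problem parameter. For $\alpha=1$, logarithmic regret is possible if and only if the variance is finite. For $\alpha>1$, bounded regret is possible if and only if $\int_0^\infty (x\,\mathbb P(|Z|>x))^\alpha dx<\infty$, which allows infinite variance. We also find the minimax regret under a bound on the $(1+\delta)$-th moment. When $\alpha\delta=1$ and $\delta<1$, it is bounded for i.i.d. data but of order $\log T$ for martingale errors.

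## 1 INTRODUCTION

In a linear bandit with stochastic contexts, a small estimation error matters only when the context lies near a decision boundary. The margin condition says that contexts within $u$ of a boundary have probability $O(u^\alpha)$. With Gaussian errors, the optimal regret is of order $T^{(1-\alpha)/2}$, $\log T$ or $1$, according as $\alpha<1$, $\alpha=1$ or $\alpha>1$ [Goldenshluger and Zeevi, 2009, 2013]. We call this the *Gaussian order*.

Kang and Kim [2023] studied this model with martingale errors that have a bounded $(1+\delta)$-th moment. Their algorithm combines Huber regression with forced sampling. For $\alpha=1$, they bound its expected regret by $O((\log T)^2)$ when $\delta=1$, and by $O(T^{\frac{1-\delta}{1+\delta}}(\log T)^{\frac{2\delta}{1+\delta}})$ when $\delta<1$. Thus a margin offsets part of the cost of heavy tails. We ask when it offsets all of that cost, and how much is left otherwise.

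A single moment is too coarse to answer this, so we treat each error law $P$ separately. The optimal regret turns out to be of order

$$\sum_{t=1}^T\big(\mathbb E|\bar Z_t|\big)^{1+\alpha}. \tag{1}$$

It follows that the Gaussian order is attainable exactly when

$$\int_0^\infty\big(x\,\mathbb P(|Z|>x)\big)^{\alpha\vee1}\,dx<\infty . \tag{2}$$

For $\alpha\le1$, condition (2) means finite variance. For $\alpha>1$, a finite moment of order $1+1/\alpha$ is enough. At that borderline moment the martingale model is strictly harder than the i.i.d. model, although the two have the same estimation rate at each fixed sample size.

The lower bound needs one family of instances that is hard at all sample sizes at once, because a two-point argument yields only the largest dyadic block of the sum (1). We perturb $P$ at infinitely many scales by differences of Huber scores. These differences telescope, so the likelihood ratio stays bounded. For the upper bound we cannot afford any logarithmic loss. We use forced sampling only on demand, and a median of least-squares fits whose number of blocks is chosen from the data.

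Section 2 sets up the problem and Section 3 discusses earlier work. Section 4 collects the tools and assumptions. Section 5 gives the algorithm and its regret bound, and Section 6 proves the lower bounds. Section 7 combines them to obtain (1) and (2).

## 2 PROBLEM FORMULATION

There are $K$ arms with unknown parameters $\beta_1,\dots,\beta_K\in\mathbb R^d$. In round $t$ the agent sees a context $X_t\in\mathcal X\subset\mathbb R^d$, pulls an arm $a(t)$ and receives

$$y_t=X_t^T\beta_{a(t)}+\epsilon_{a(t),t}.$$

Let $\mathcal H_t$ be generated by the contexts, actions and rewards of the first $t$ rounds, and let $\mathcal F_t=\mathcal H_t\vee\sigma(X_{t+1})$. The context $X_t$ has law $P_{\mathcal X}$ and is independent of $\mathcal H_{t-1}$. For some unknown $\delta\in(0,1]$ and $\nu>0$,

$$\mathbb E[\epsilon_{i,t}\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[|\epsilon_{i,t}|^{1+\delta}\mid\mathcal F_{t-1}]\le\nu . \tag{3}$$

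We call the errors *stationary* if the conditional law of $\epsilon_{i,t}$ given $\mathcal F_{t-1}$ depends only on $i$ and $X_t$. This is the case of i.i.d. data, with heteroscedasticity allowed. The expected regret is

$$R(T)=\sum_{t=1}^T\mathbb E\Big[\max_jX_t^T\beta_j-X_t^T\beta_{a(t)}\Big].$$

Throughout, $P$ is a law on $\mathbb R$ and $Z\sim P$ satisfies $\mathbb EZ=0$ and $0<\mathbb E|Z|<\infty$. The *neighborhood* $\mathcal N(P)$ is the set of laws of $Y-\mathbb EY$, where the law of $Y$ has a density in $[1/2,3/2]$ with respect to $P$. Some such uncertainty is needed for the tails to matter. An agent who knew that the errors were symmetric, for instance, could estimate medians instead of means [Zhong et al., 2021].

**Notations** We write $q=1+\alpha$, $\eta=\delta/(1+\delta)$ and $\sigma=\nu^{1/(1+\delta)}$. The norm $\|\cdot\|$ is Euclidean, $[K]=\{1,\dots,K\}$, and med is the lower median. The relation $\asymp$ means equality up to positive factors that do not depend on $T$ or $n$.

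## 3 RELATED WORK

Table 1: Order of the expected regret in $T$ when every arm is optimal on a well-conditioned set of contexts.

| Errors | Margin | Kang and Kim [2023], upper bound | This paper, upper and lower bounds |
|---|---|---|---|
| Laws in $\mathcal N(P)$ | any $\alpha>0$ | – | $\sum_{t\le T}(\mathbb E\lvert\bar Z_t\rvert)^{1+\alpha}$ |
| (3), $\delta=1$ | $\alpha=1$ | $(\log T)^2$ | $\log T$ |
| (3), $\delta<1$ | $\alpha=1$ | $T^{\frac{1-\delta}{1+\delta}}(\log T)^{\frac{2\delta}{1+\delta}}$ | $T^{\frac{1-\delta}{1+\delta}}$ |
| (3) | $\alpha\delta<1$ | – | $T^{\frac{1-\alpha\delta}{1+\delta}}$ |
| (3) | $\alpha\delta=1$ | – | $\log T$ |
| (3), stationary, $\delta<1$ | $\alpha\delta=1$ | – | $1$ |
| (3) | $\alpha\delta>1$ | – | $1$ |

Goldenshluger and Zeevi [2009] identified the three margin regimes for a one-armed Gaussian bandit, using different policies for $\alpha\le1$ and $\alpha>1$. Goldenshluger and Zeevi [2013] and Bastani and Bayati [2020] developed forced sampling for linear rewards. Bastani et al. [2021] start forced sampling only when a Gram matrix becomes ill-conditioned. We use that idea arm by arm, and we let the sampling stop again. All of these works assume sub-Gaussian errors.

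Heavy-tailed bandits go back to Bubeck et al. [2013]. Work on the linear case mostly concerns the worst-case order $T^{1/(1+\delta)}$ and its dependence on $d$ [Shao et al., 2018, Xue et al., 2020, Huang et al., 2023, Tajdini et al., 2025]. Theorem 4 of Kang and Kim [2023] is the best margin-dependent bound we know for the present model. It comes without a lower bound, and the algorithm needs $\delta$, $\nu$ and the gap $h$ defined below.

In multi-armed bandits, adapting to unknown moments has a price [Genalti et al., 2024, Genalti and Metelli, 2026]. There is no conflict with our results, because we hold the gap and the conditioning fixed as $T$ grows. For arms that are never optimal, we pay a slightly superlogarithmic cost, as Ashutosh et al. [2021] do.

The closest work on estimation is that of Dang et al. [2023]. For each law and each sample size, they construct one hard alternative with bounded likelihood ratio, partly by a clipped linear tilt, and they show that median of means matches it. Our neighborhoods follow their point of view. Our construction differs in covering all sample sizes with one family, which the sum (1) requires. Tajdini et al. [2026] give optimal high-probability regression bounds over moment classes, with the moment unknown.

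We also use several established devices: medians of least-squares fits [Hsu and Sabato, 2016], selection by pairwise comparison [Lepski, 1991], multiscale testing for logarithmic lower bounds [Hazan and Kale, 2014], and Fatou's lemma to extract a single hard instance [Antos and Lugosi, 1998].

## 4 PRELIMINARIES

Let $l_\tau$ be the Huber loss [Huber, 1964], equal to $z^2/2$ for $|z|\le\tau$ and to $\tau|z|-\tau^2/2$ otherwise. We use the normalization

$$H_\tau(z)=\frac{l_\tau(z)}{\tau}=\max_{|g|\le1}\Big\{gz-\frac{\tau g^2}{2}\Big\}. \tag{4}$$

The maximum is attained at the score $g_\tau(z)=\operatorname{sgn}(z)\min\{|z|/\tau,1\}$. The function $H_\tau$ is even and convex, and

$$H_\tau(z)\le\min\Big\{|z|,\frac{z^2}{2\tau}\Big\}\le\frac{|z|^{1+\delta}}{\tau^\delta},\qquad H_\tau(uz)\le(1\vee u^2)H_\tau(z). \tag{5}$$

Define the *Huber profile* of $P$ by

$$\rho_P(n)=\inf_{\tau>0}\Big\{\mathbb EH_\tau(Z)+\frac{\tau}{2n}\Big\}.$$

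We also put $\phi(\tau)=\mathbb E[Zg_\tau(Z)]=\mathbb E\min\{Z^2/\tau,|Z|\}$. This function is continuous and nonincreasing, with limits $\mathbb E|Z|$ at $0$ and $0$ at infinity.

**Lemma 1.** *If $\xi_1,\dots,\xi_n$ are martingale differences in $\mathbb R^d$ and $\tau>0$, then*

$$\mathbb E\Big\|\sum_j\xi_j\Big\|\le\frac\tau2+4\sum_j\mathbb EH_\tau(\|\xi_j\|).$$

*Proof.* Let $\xi_j'=\xi_j\mathbb 1\{\|\xi_j\|\le\tau\}$ and $\xi_j''=\xi_j-\xi_j'$, and center both parts conditionally. The left side is at most $(\sum_j\mathbb E\|\xi_j'\|^2)^{1/2}+2\sum_j\mathbb E\|\xi_j''\|$. Now use $\sqrt v\le\tau/2+v/(2\tau)$, and $|z|\le2H_\tau(z)$ for $|z|>\tau$. □

The next lemma is essentially due to Klass [1980]. We include a short proof.

**Lemma 2.** *For every $n\ge1$, $\ \frac14\mathbb E|\bar Z_n|\le\rho_P(n)\le6\,\mathbb E|\bar Z_n|$.*

*Proof.* The first inequality follows from Lemma 1. For the second, choose $\tau$ with $\phi(\tau)=\tau/n$. Then $\rho_P(n)\le3\tau/(2n)$ and $\mathbb Eg_\tau(Z)^2\le\phi(\tau)/\tau=1/n$. By Cauchy–Schwarz, independence and Jensen's inequality,

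$$\mathbb E\Big(\sum_jZ_j^2\Big)^{1/2}\ge\sum_j\mathbb E\frac{Z_jg_\tau(Z_j)}{(1+\sum_{l\ne j}g_\tau(Z_l)^2)^{1/2}}\ge\frac{n\phi(\tau)}{\sqrt2}=\frac{\tau}{\sqrt2}.$$

By symmetrization and Khintchine's inequality, the left side is at most $2\sqrt2\,n\,\mathbb E|\bar Z_n|$. Hence $\tau/n\le4\,\mathbb E|\bar Z_n|$. □

The profile extends to general errors. Let $L(\tau)$ be the least almost sure bound on $\mathbb E[H_\tau(\epsilon_{i,t})\mid\mathcal F_{t-1}]$ over all $i$ and $t$, and set

$$\rho(n)=\inf_{\tau>0}\{L(\tau)+\tau/(2n)\}.$$

Define $\bar L$ and $\bar\rho$ in the same way with $\mathcal H_{t-1}$ in place of $\mathcal F_{t-1}$, so that the context is averaged out. Both profiles are nonincreasing, while $n\rho(n)$ and $n\bar\rho(n)$ are nondecreasing. Taking $\tau=(\nu n)^{1/(1+\delta)}$ in (5) gives

$$\bar\rho(n)\le\rho(n)\le\tfrac32\sigma n^{-\eta}. \tag{6}$$

We use the following form of the matrix Chernoff bound.

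**Theorem 1** (from Theorem 1.1 of Tropp [2012])**.** *Let $V$ be a finite sum of independent positive semidefinite $d\times d$ matrices of operator norm at most $1$. If $\lambda_{\min}(\mathbb EV)\ge\mu$, then $\mathbb P(\lambda_{\min}(V)\le\mu/2)\le de^{-\mu/8}$.*

Our assumptions are those of Kang and Kim [2023], with a general margin exponent. Their constants $p$ and $\gamma$ enter only through $\lambda=p\gamma$.

**Assumption 1.** *$\|x\|\le1$ for all $x\in\mathcal X$, and $\|\beta_i\|\le1$ for all $i$.*

**Assumption 2** (Arm optimality)**.** *There are $h,\lambda>0$ and a partition $[K]=K_{opt}\cup K_{sub}$ with the following properties. If $i\in K_{sub}$, then $x^T\beta_i<\max_jx^T\beta_j-h$ for all $x\in\mathcal X$. If $i\in K_{opt}$, then the set $U_i=\{x:x^T\beta_i>\max_{j\ne i}x^T\beta_j+h\}$ satisfies $\lambda_{\min}(\mathbb E[XX^T\mathbb 1_{U_i}(X)])\ge\lambda$.*

**Assumption 3** (Margin)**.** *There are $\alpha,C_0>0$ such that $\mathbb P(0<|X^T(\beta_i-\beta_j)|\le u)\le C_0u^\alpha$ for all $i\ne j$ and $u>0$.*

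A best arm at any context belongs to $K_{opt}$. In particular $K_{opt}$ is nonempty, so $\lambda_{\min}(\mathbb E[XX^T])\ge\lambda$.

## 5 PROPOSED ESTIMATOR AND ALGORITHM

For a set $S$ of rounds, let

$$V_i(S)=\sum_{t\in S:\,a(t)=i}X_tX_t^T,\qquad\hat\beta_i(S)=V_i(S)^{-1}\sum_{t\in S:\,a(t)=i}X_ty_t,$$

with $\hat\beta_i(S)=0$ if $V_i(S)$ is singular.

The algorithm runs in epochs $m=1,2,\dots$. Epoch $m$ consists of some forced pulls followed by a greedy phase $G_m$ of $2^m$ rounds. When discussing epoch $m$, we write $n=2^{m-1}$ and let $\mathcal B_m$ be the set of powers of two in $[1,m]$.

For $m\ge2$ and each $B\in\mathcal B_m$, cut $G_{m-1}$ into $B$ consecutive blocks $S_{B,1},\dots,S_{B,B}$ of length $n/B$. Arm $i$ *passes* if $\lambda_{\min}(V_i(S))\ge|S|/m$ for all of these blocks $S$. No arm passes in epoch 1. For an arm that passes, define

$$f_{i,B}(x)=\operatorname*{med}_{1\le j\le B}x^T\hat\beta_i(S_{B,j}),$$

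$$\hat B_i(x)=\min\big\{B\in\mathcal B_m:\ |f_{i,B}(x)-f_{i,B'}(x)|\le n^{-16/B}\text{ for all }B'\in\mathcal B_m,\ B'\ge B\big\}. \tag{7}$$

Too few blocks leave the $q$-th moment of the error uncontrolled. A growing number of blocks costs a growing factor in the regret. Rule (7) avoids both problems without knowing $\alpha$ or $\delta$.

Fix any nondecreasing sequence of integers $1\le b_m\le m$ with $b_m\to\infty$.

**Algorithm 1** Median bandit with forced sampling on demand

For $m=1,2,\dots$:

1. For each arm $i$ that passes, set $\hat f_i(x)=f_{i,\hat B_i(x)}(x)$.
2. Pull each other arm $i$ until it has $mb_m$ forced samples in total, counting those from earlier epochs. Cut these samples into $m$ consecutive blocks $S$ of size $b_m$. Let $\hat f_i(x)$ be the median of $x^T\hat\beta_i(S)$ over these blocks.
3. For $2^m$ rounds, pull $a(t)=\arg\max_i\hat f_i(X_t)$, breaking ties by the smallest index.

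**Theorem 2.** *Suppose that (3) and Assumptions 1–3 hold. Let $\kappa(t)=\min\{\rho(t)/\sqrt\lambda,\ \bar\rho(t)/\lambda\}$ and $M=\lfloor\log_2(T+1)\rfloor$. For every $T$, Algorithm 1 satisfies*

$$R(T)\le C_1|K_{opt}|^2C_0\sum_{t=1}^T\kappa(t)^{1+\alpha}+2|K_{sub}|Mb_M+C_2 .$$

*Here $C_1$ depends only on $(\alpha,\delta)$, and $C_2$ depends only on $(d,K,h,\lambda,C_0,\alpha,\nu,\delta)$ and the sequence $(b_m)$.*

The proof uses $b_m\to\infty$ only to ensure that $b_m$ eventually reaches a constant $b_0(d,h,\lambda,\nu,\delta)$. If $b_0$ is known, the choice $b_m=m\wedge b_0$ makes the middle term $O(\log T)$.

We begin the proof with a single block. Whether a round is forced is decided before its context is drawn. Hence the contexts of the successive forced pulls of an arm are i.i.d., and the corresponding errors are martingale differences with the same bounds as before. If an arm has only finitely many forced pulls, we extend this sequence, for the analysis only, by fresh contexts and zero errors.

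**Lemma 3** (Block estimator bound)**.** *Let $S$ be a block of $N$ rounds of a greedy phase, and let $\mathbb E_S$ denote expectation given the history before $S$. Let $\mu>0$ and $J=\mathbb 1\{\lambda_{\min}(V_i(S))\ge\mu N\}$. For every fixed $x$ with $\|x\|\le1$,*

$$\mathbb E_S\big[J\|\hat\beta_i(S)-\beta_i\|\big]\le\frac{4\bar\rho(N)}{\mu},\qquad\mathbb E_S\big[J|x^T(\hat\beta_i(S)-\beta_i)|\big]\le\frac{8\rho(N)}{\sqrt\mu}.$$

*The first bound also holds for a block of $N$ forced samples of arm $i$, given the earlier forced samples.*

*Proof.* Apply Lemma 1 to $\xi_t=X_t\epsilon_{i,t}\mathbb 1\{a(t)=i\}$ and optimize over $\tau$. Since $\|\xi_t\|\le|\epsilon_{i,t}|$, this gives $\mathbb E_S\|\sum_{t\in S}\xi_t\|\le4N\bar\rho(N)$. The first bound follows for both kinds of block.

For the second bound, condition also on all contexts in $S$. The decision rule is fixed during a greedy phase, so this determines the actions in $S$, the matrix $V_i(S)$ and $J$. The contexts after round $t$ are independent of $\mathcal H_t$, so the conditional law of each observed error given its past is unchanged.

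Suppose $J=1$, and put $u_t=N\sqrt\mu\,x^TV_i(S)^{-1}X_t\mathbb 1\{a(t)=i\}$. Then

$$\sum_{t\in S}u_t^2=N^2\mu\,x^TV_i(S)^{-1}x\le N,\qquad\sum_{t\in S}u_t\epsilon_{i,t}=N\sqrt\mu\,x^T(\hat\beta_i(S)-\beta_i).$$

By Lemma 1 and (5), the conditional mean of $|\sum_tu_t\epsilon_{i,t}|$ is at most $\tau/2+4\sum_t(1+u_t^2)L(\tau)\le\tau/2+8NL(\tau)$. Optimizing over $\tau$ finishes the proof. □

We pass from blocks to medians with a standard fact. Suppose that $E_1,\dots,E_B$ are adapted events, each with conditional probability at most $\pi$ given the past. A union bound over subsets of size $\lceil B/2\rceil$ gives

$$\mathbb P(\text{at least }B/2\text{ of the }E_j\text{ occur})\le\min\{1,4\pi\}^{B/2}. \tag{8}$$

Let $B_1$ be the least power of two that is at least $2q+2$, so that $B_1\le8q$. Let $B_2$ be the least power of two that is at least $B_1\vee(64/\eta)$. Below, "for large $m$" means for $m\ge m_0$, where $m_0\ge B_2$ depends only on the quantities listed for $C_2$.

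**Lemma 4** (Accuracy of the selected estimator)**.** *For large $m$ there is an event $A_m$, determined before $G_m$ starts, with $\mathbb P(A_m^c)\le2K4^{-m}$. On $A_m$, for all $i$ and all $\|x\|\le1$,*

$$|\hat f_i(x)-x^T\beta_i|\le h/2, \tag{9}$$

*and, if arm $i$ passes,*

$$|\hat f_i(x)-x^T\beta_i|\le n^{-2/q}+D_i(x),\qquad D_i(x):=\max_{B\in\mathcal B_m,\ B_1\le B\le B_2}|f_{i,B}(x)-x^T\beta_i|. \tag{10}$$

*Proof.* Let $A_m$ be the event that every arm $i$ satisfies the following.

- (a) If $i$ does not pass, more than half of its $m$ forced-block estimates are within $h/2$ of $\beta_i$.
- (b) If $i$ passes, then for each $B\in\mathcal B_m$ with $B\ge B_2$, more than half of the estimates $\hat\beta_i(S_{B,j})$ are within $n^{-\eta/2}$ of $\beta_i$.

For (a), use Theorem 1, Lemma 3 with $\mu=\lambda/2$, (6) and Markov's inequality. A forced block of size $b$ has error above $h/2$ with conditional probability at most

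$$de^{-\lambda b/8}+24\sigma b^{-\eta}/(\lambda h).$$

This is at most $1/64$ for all $b\ge b_0$, which defines $b_0$. By (8), condition (a) fails for a given arm with probability at most $4^{-m}$.

For (b), use Lemma 3 with $\mu=1/m$, together with $\bar\rho(n/B)\le m\bar\rho(n)$. The conditional probability that a block meets the eigenvalue test and has error above $n^{-\eta/2}$ is at most $6\sigma m^2n^{-\eta/2}$. For large $m$ this is at most $n^{-\eta/4}/4$. By (8), each $B\ge B_2$ contributes at most $n^{-\eta B/8}\le n^{-8}$. So (b) fails for a given arm with probability at most $mn^{-8}\le4^{-m}$.

Now work on $A_m$. Condition (a) gives (9) for arms that do not pass. Suppose that $i$ passes. For $B'\ge B_2$ and large $m$,

$$|f_{i,B_2}(x)-f_{i,B'}(x)|\le2n^{-\eta/2}\le n^{-\eta/4}\le n^{-16/B_2}.$$

Hence $\hat B_i(x)\le B_2$. Taking $B'=B_2$ in (7) bounds the error of $\hat f_i(x)$ by $n^{-16/B_2}+n^{-\eta/2}$, which gives (9) for large $m$.

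If $\hat B_i(x)\ge B_1$, then (10) is immediate. Otherwise, take $B'=B_1$ in (7) to get $|\hat f_i(x)-f_{i,B_1}(x)|\le n^{-16/B_1}\le n^{-2/q}$. □

**Lemma 5** (Optimal arms stop needing forced samples)**.** *Let $\Gamma_m$ be the event that $\lambda_{\min}(V_i(S))\ge\lambda|S|/2$ for all $i\in K_{opt}$ and all blocks $S=S_{B,j}$ of $G_{m-1}$. For large $m$, $\mathbb P(\Gamma_m^c)\le9K4^{-m}$, and on $\Gamma_m$ every arm in $K_{opt}$ passes.*

*Proof.* On $A_{m-1}$, (9) implies that arm $i$ is pulled in every round of $G_{m-1}$ whose context lies in $U_i$. Thus $V_i(S)\succeq\sum_{t\in S}X_tX_t^T\mathbb 1_{U_i}(X_t)$. There are fewer than $2m$ blocks, each of length at least $n/m$. By Theorem 1 and Lemma 4,

$$\mathbb P(\Gamma_m^c)\le8K4^{-m}+2Kmd\,e^{-\lambda n/(8m)}\le9K4^{-m}$$

for large $m$. The last claim holds as soon as $m\ge2/\lambda$. □

*Proof of Theorem 2.* Only the epochs $m\le M$ can begin by time $T$, and each round costs at most $2$.

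*Forced pulls.* An arm in $K_{sub}$ is forced at most $Mb_M$ times. By Lemma 5, an arm in $K_{opt}$ is forced at most $m_0^2+\sum_m9Km^24^{-m}$ times in expectation. This cost goes into $C_2$, as do the greedy phases with $m<m_0$.

*Greedy rounds.* Fix $m\ge m_0$. Lemma 3 with $\mu=\lambda/2$ bounds the mean error of a well-conditioned block at a fixed $x$ by $12\kappa(n/B)\le12B\kappa(n)$. Put $v=192B_2\kappa(n)$. By Markov's inequality, (8) and $B_1/2\ge q+1$,

$$\mathbb P\big(\Gamma_m,\ D_i(x)\ge u/4\big)\le B_2\min\{1,v/u\}^{q+1}\qquad(i\in K_{opt},\ u>0). \tag{11}$$

Consider a round of $G_m$ with context $X$, on the event $A_m\cap\Gamma_m$. By (9), the pulled arm $i$ lies in $K_{opt}$. Let $j$ be a best arm. The regret is $\Delta=|X^T(\beta_i-\beta_j)|$, and (10) gives

$$\Delta\le2n^{-2/q}+D_i(X)+D_j(X).$$

So either $\Delta\le4n^{-2/q}$ or $D_i(X)\vee D_j(X)\ge\Delta/4$.

Now fix the pair $\{i,j\}$. By Assumption 3, the first case contributes at most $4^qC_0n^{-2}$ in expectation. The context $X$ is independent of the estimators and of $\Gamma_m$. By (11), the second case therefore contributes at most $2B_2$ times

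$$\mathbb E\big[\Delta\min\{1,v/\Delta\}^{q+1}\big]\le C_0v^q+\sum_{l\ge0}v2^{-lq}\,C_0(2^{l+1}v)^\alpha=(1+2^q)C_0v^q .$$

Here we split the range of $\Delta$ into $(0,v]$ and the intervals $(2^lv,2^{l+1}v]$.

The complement of $A_m\cap\Gamma_m$ contributes at most $22K4^{-m}$ per round. Summing over pairs and over the $2^m$ rounds, the expected regret of $G_m$ is at most

$$C_{\alpha,\delta}|K_{opt}|^2C_0\,2^m\kappa(2^{m-1})^q+\big(4^{q+1}K^2C_0+22K\big)2^{-m}.$$

The last term is summable in $m$. Since $\kappa$ is nonincreasing, $2^m\kappa(2^{m-1})^q\le4\sum_{2^{m-2}<t\le2^{m-1}}\kappa(t)^q$. Summing over $m\le M$ and using $2^{M-1}\le T$ completes the proof. □

## 6 LOWER BOUNDS

Call an instance *standard* if it satisfies Assumptions 1–3 with

$$K=d=2,\quad K_{sub}=\emptyset,\quad h=1/8,\quad\lambda=1/416,\quad C_0=8^\alpha .$$

Let $\mathcal I(P)$ be the set of standard instances in which each arm has i.i.d. errors, independent of everything else, with a law in $\mathcal N(P)$. The policies in this section may be randomized, and may know $P$, $\alpha$ and the context distribution.

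**Theorem 3.** *For every $\alpha>0$ there is $c_\alpha>0$ such that the following holds for every $P$. For every policy and every $T$,*

$$\sup_{\mathcal I(P)}R(T)\ge c_\alpha\sum_{t=1}^T\big(\rho_P(t)\wedge1\big)^{1+\alpha}.$$

*Moreover, for every policy there is a single instance in $\mathcal I(P)$ on which*

$$\limsup_{T\to\infty}\frac{R(T)}{\sum_{t\le T}(\rho_P(t)\wedge1)^{1+\alpha}}\ge c_\alpha .$$

When $\alpha>1$, contexts must be scarce near the decision boundary, and this could reveal where the boundary is. We therefore use one context distribution that satisfies the margin condition at every point of a Cantor set.

Let $\omega=4^{1\vee(1/\alpha)}$, so that $\omega\ge4$ and $\omega^\alpha\ge4$. Let $0<\Delta_1\le1/32$ and $\Delta_k=\Delta_1\omega^{1-k}$. For $s\in\{-1,1\}^{\mathbb N}$, put

$$\theta_s=\sum_{k\ge1}s_k\Delta_k,\qquad c_k(s)=\sum_{j<k}s_j\Delta_j .$$

Then $|\theta_s|\le1/16$, and

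$$\tfrac23\Delta_k\le s_k\big(\theta_s-c_k(s)\big)\le\tfrac43\Delta_k. \tag{12}$$

The context is $X=(1/2,W)$. For each $k\geq 1$, the law of $W$ gives mass $\Delta_k^\alpha/4$ to each of the $2^{k-1}$ *nodes* $c_k(s)$. These masses total at most $1/2$. The remaining mass is divided equally among $\pm1/4$ and $\pm1/2$.

In instance $s$ we take $\beta_1=(2\theta_s,0)$ and $\beta_2=(0,1)$, so the two mean rewards are $\theta_s$ and $W$. The potential rewards $Y_1,Y_2,\dots$ of arm 1 are independent, have mean $\theta_s$, and are independent of everything else. The error law of arm 2 does not depend on $s$. Write $s^{(k)}$ for $s$ with its $k$-th sign reversed.

**Lemma 6.** *Every instance $s$ is standard. Suppose that there are integers $N_k\ge1$ such that, for all $s$ and $k$, the laws of $(Y_t)_{t<N_k}$ under $s$ and $s^{(k)}$ are within $1/2$ in total variation. Put $\Psi(T)=\sum_k\Delta_k^q\,(N_k\wedge T)$. Then every policy has $\sup_sR_s(T)\ge\Psi(T)/24$ for all $T$, and $\limsup_TR_s(T)/\Psi(T)\ge1/24$ for some $s$.*

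*Proof.* Assumption 1 is clear. The set $U_1$ contains the contexts with $W=-1/4$ and $W=-1/2$, and $U_2$ contains those with $W=1/4$ and $W=1/2$. Each has mass at least $1/8$. For either pair, the sum of the two matrices $xx^T$ has determinant $1/64$ and trace $13/16$, so its least eigenvalue is at least $1/52$. This gives Assumption 2.

For Assumption 3, fix $s$ and partition the nodes into groups. Group $k$ consists of $c_k(s)$ and of the nodes whose signs first differ from $s$ at position $k$. Its members are at distance at least $\frac23\Delta_k$ from $\theta_s$. Its mass is

$$\tfrac14\Big(\Delta_k^\alpha+\sum_{j>k}2^{j-k-1}\Delta_j^\alpha\Big)\le\tfrac38\Delta_k^\alpha .$$

Hence, for $u\le1/8$,

$$\mathbb P(|W-\theta_s|\le u)\le\tfrac38\sum_{k:\Delta_k\le3u/2}\Delta_k^\alpha\le(3u/2)^\alpha .$$

For $u>1/8$ the bound $(8u)^\alpha$ is trivial.

Next, let $p_{k,t}(s)$ be the probability under $s$ that the policy pulls the worse arm in round $t$, given $W_t=c_k(s)$. By (12),

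$$R_s(T)\ge R_s'(T):=\tfrac16\sum_k\Delta_k^q\sum_{t\le N_k\wedge T}p_{k,t}(s).$$

The instances $s$ and $s^{(k)}$ share the node $c_k(s)$ and have opposite best arms there. The history before round $t$ is a function of $Y_1,\dots,Y_{t-1}$ and of independent variables whose law does not depend on $s$. Therefore $p_{k,t}(s)+p_{k,t}(s^{(k)})\ge1/2$ for $t\le N_k$.

Averaging over independent uniform signs gives $\mathbb E_sR_s'(T)\ge\Psi(T)/24$, which proves the first bound. Since $R_s'(T)/\Psi(T)\le1/6$, the reverse Fatou lemma gives $\mathbb E_s[\limsup_TR_s'(T)/\Psi(T)]\ge1/24$. This proves the second. □

*Proof of Theorem 3.* Let $\phi_1=\min\{\mathbb E|Z|/2,\ 1/8\}$ and $\phi_k=\phi_1\omega^{1-k}$. Choose $\tau_1<\tau_2<\cdots$ with $\phi(\tau_k)=\phi_k$, and define

$$v_k=g_{\tau_k}-g_{\tau_{k+1}}.$$

Each $v_k(z)$ is zero or has the sign of $z$. Thus $|v_k|\le|g_{\tau_k}|$, and telescoping gives $\sum_k|v_k|\le1$. It follows that

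$$\frac{dQ_s}{dP}=1+\frac14\sum_ks_k\big(v_k-\mathbb Ev_k(Z)\big)$$

is a probability density with values in $[1/2,3/2]$.

Let $Y_t\sim Q_s$, and give arm 2 the error law $P$. Since $\mathbb EZ=0$, dominated convergence shows that $Q_s$ has mean $\sum_ks_k\Delta_k$, where

$$\Delta_k=\tfrac14(\phi_k-\phi_{k+1})\in\big[\tfrac3{16}\phi_k,\ \tfrac14\phi_k\big].$$

These $\Delta_k$ have the required form, so all the instances belong to $\mathcal I(P)$.

Put $n_k=1/\mathbb Eg_{\tau_k}(Z)^2$ and $N_k=\lceil n_k\rceil$. The densities are at least $1/2$, so

$$\mathrm{KL}(Q_s,Q_{s^{(k)}})\le\chi^2(Q_s,Q_{s^{(k)}})\le\tfrac12\operatorname{Var}v_k(Z)\le\frac1{2n_k}.$$

By Pinsker's inequality, the laws of $N_k-1$ samples are within $1/2$ in total variation. Lemma 6 therefore applies.

It remains to compare $\Psi$ with the profile. By (4),

$$\rho_P(t)\le\mathbb EH_{\tau_k}(Z)+\frac{\tau_k}{2t}=\phi_k+\frac{\tau_k}2\Big(\frac1t-\frac1{n_k}\Big).$$

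So $\rho_P(t)>\phi_k$ implies $t<n_k$. Let $k(t)$ be the least $k$ with $\phi_k<\rho_P(t)$, which exists because $\rho_P(t)>0$ by Lemma 2. Then $t\le N_{k(t)}$. Since $\rho_P(t)\le\mathbb E|Z|$,

$$\phi_{k(t)}\ge\min\{\phi_1,\rho_P(t)/\omega\}\ge\frac{\rho_P(t)\wedge1}{2\omega}.$$

We conclude that

$$\Psi(T)=\sum_{t\le T}\ \sum_{k:N_k\ge t}\Delta_k^q\ \ge\ \sum_{t\le T}\Delta_{k(t)}^q\ \ge\ \Big(\frac3{32\omega}\Big)^q\sum_{t\le T}(\rho_P(t)\wedge1)^q .\qquad\square$$

For $\alpha=1$, one may instead take $W$ uniform on $[-1/2,1/2]$. Replace each node $c_k(s)$ by the interval of length $\Delta_k/4$ centered on it. For fixed $s$, these intervals are disjoint by (12), and the $k$-th is at distance at least $\Delta_k/2$ from $\theta_s$. Only the numerical constants change.

A fixed error law has to share its moment among all scales. A law that changes over time can spend the whole moment again at each scale, as the next result shows.

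**Theorem 4.** *Let $\alpha\delta=1$ and $\nu>0$. There is $c>0$ such that, for every policy and every $T\ge2$, some standard instance whose errors are independent and satisfy (3) has $R(T)\ge c\log T$.*

*Proof.* Here $\omega=4$ and $q\delta=1+\delta$. Let $\Delta_k=\Delta_04^{-k}$ with $\Delta_0\le1/8$. Let $N_0=0$, $N_k=\lceil4^{kq}\rceil$ and $\pi_k=1/(2N_k)$. Arm 2 is noiseless. For $N_{j-1}<t\le N_j$, let $Y_t=c_j(s)+\xi_t$, where

$$\xi_t=\pm\frac{2\Delta_j}{\pi_j}\quad\text{with probability}\quad\frac{\pi_j}2\Big(1\pm\frac{\theta_s-c_j(s)}{2\Delta_j}\Big),$$

and $\xi_t=0$ otherwise. These are valid probabilities by (12), and $\mathbb EY_t=\theta_s$. Also,

$$\mathbb E|Y_t-\theta_s|^{1+\delta}\le4\,\mathbb E|\xi_t|^{1+\delta}=4(2\Delta_j)^{1+\delta}(2N_j)^\delta\le16(2\Delta_0)^{1+\delta},$$

which is at most $\nu$ if $\Delta_0$ is small enough.

Let $j\le k$ and $N_{j-1}<t\le N_j$. Reversing $s_k$ leaves $c_j(s)$ unchanged and moves the law of $Y_t$ by $\pi_j\Delta_k/(2\Delta_j)$ in total variation. The sum over $t\le N_k$ is at most $\frac14\sum_{j\le k}4^{j-k}\le\frac13$. So Lemma 6 applies. Finally, $\Psi(T)\ge\Delta_0^q\,\#\{k\ge1:N_k\le T\}$ and $\Psi(1)>0$, which gives the claim. □

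Our last lower bound shows that the leading term of Theorem 2 also has the right dependence on $C_0$, $\nu$, $\lambda$ and $d$.

**Theorem 5.** *Let $K=2$, $d\ge2$, $\lambda\le1/(16d)$, $h\le1/4$ and $C_0\ge4^\alpha$. For all sufficiently large $T$ and every policy, there is an instance with $K_{sub}=\emptyset$ and stationary errors, satisfying (3) and Assumptions 1–3, on which*

$$R(T)\ge\frac{C_0}4\Big(\frac{\sigma}{8\sqrt\lambda}\Big)^{1+\alpha}T^{\frac{1-\alpha\delta}{1+\delta}}.$$

*Proof.* Let $a=2\sqrt\lambda$, $\Delta=\sigma(4T)^{-\eta}/(2a)$ and $w=C_0\Delta^\alpha$. Take $T$ so large that $\Delta\le1/4$, $w\le\min\{1/2,a^{1/\eta}\}$ and $4T\ge a^{-1/\eta}$.

With probability $w$, the context is the basis vector $\mathbf e_2$. Otherwise it is $(\pm\frac12,\pm a,\dots,\pm a)$ with independent uniform signs. The two instances have $\beta_1=\pm\Delta\mathbf e_2$ and $\beta_2=\mathbf e_1$.

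The gap between the arms is $\Delta$ at $\mathbf e_2$ and exceeds $1/4$ elsewhere, which gives Assumption 3. Assumption 2 holds because

$$\mathbb E[XX^T\mathbb 1_{U_i}(X)]\succeq\tfrac14\operatorname{diag}(\tfrac14,a^2,\dots,a^2)\succeq\lambda I .$$

Arm 2 is noiseless. At a context where arm 1 has mean $\mu$, its reward is $\mu/\pi$ with probability $\pi=(2|\mu|/\sigma)^{1/\eta}$, and $0$ otherwise. The raw $(1+\delta)$-th moment is $(\sigma/2)^{1+\delta}$, so (3) holds.

In each round, the potential reward of arm 1 is nonzero with probability at most $(1+wa^{-1/\eta})/(4T)\le1/(2T)$. We can therefore couple the two instances so that all $T$ observations agree with probability at least $1/2$. In each round, the two probabilities of pulling the worse arm at $\mathbf e_2$ then sum to at least $1/2$. One of the instances has $R(T)\ge Tw\Delta/4$, and $4^{-\eta}\ge1/2$ gives the claim. □

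## 7 OPTIMAL REGRET ORDERS

In Corollaries 1 and 2, $P$ has a finite moment of some order greater than $1$.

**Corollary 1.** *The minimax regret over $\mathcal I(P)$ satisfies*

$$\inf_{\text{policies}}\ \sup_{\mathcal I(P)}R(T)\asymp\sum_{t=1}^T(\mathbb E|\bar Z_t|)^{1+\alpha}.$$

*Algorithm 1 attains this order. Its upper bound holds for any $K$ and $d$ under Assumptions 1–3 with $K_{sub}=\emptyset$, provided that the conditional error laws lie in $\mathcal N(P)$.*

*Proof.* Let $Y$ have density at most $3/2$ with respect to $P$. Convexity, Jensen's inequality and (5) give

$$\mathbb EH_\tau(Y-\mathbb EY)\le\mathbb EH_\tau(2Y)\le4\,\mathbb EH_\tau(Y)\le6\,\mathbb EH_\tau(Z).$$

So $\rho\le6\rho_P$. Similarly, (3) holds with $\nu=6\,\mathbb E|Z|^{1+\delta}$. Now combine Theorems 2 and 3 with Lemma 2, noting that $0<\rho_P(t)\le\mathbb E|Z|$. □

To decide when this sum has the Gaussian order, write $I_\alpha(P)=\int_0^\infty(x\,\mathbb P(|Z|>x))^\alpha dx$. Note that $I_1(P)=\mathbb EZ^2/2$. Part (b) of the next lemma uses a standard argument from interpolation theory [Holmstedt, 1970].

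**Lemma 7.** *(a) $n\rho_P(n)^2\to\mathbb EZ^2\in(0,\infty]$. (b) If $\alpha>1$, then $\sum_{t\ge1}\rho_P(t)^{1+\alpha}$ and $I_\alpha(P)$ agree up to factors that depend only on $\alpha$.*

*Proof.* By (4), every random variable $g$ with $|g|\le1$ and $\mathbb Eg^2\le1/n$ satisfies

$$\rho_P(n)\ge\mathbb E[Zg]. \tag{13}$$

(a) The bound $H_\tau(z)\le z^2/(2\tau)$ gives $n\rho_P(n)^2\le\mathbb EZ^2$. Conversely, let $Z_a=Z\mathbb 1\{|Z|\le a\}$ with $a$ large. For large $n$, the choice $g=Z_a/(n\mathbb EZ_a^2)^{1/2}$ is allowed in (13) and gives $n\rho_P(n)^2\ge\mathbb EZ_a^2$. Let $a\to\infty$.

(b) Write $|Z|=Z^*(\zeta)$, where $Z^*$ is nonincreasing and $\zeta$ is uniform on $(0,1)$. Put $z_l=2^{-l}Z^*(2^{-l})$ for $l\ge1$. Taking $g=\operatorname{sgn}(Z)\mathbb 1\{\zeta\le2^{-j}\}$ in (13) gives $\rho_P(2^j)\ge z_j$.

For an upper bound, use $H_\tau(Z)\le|Z|$ when $\zeta\le2^{-j}$ and $H_\tau(Z)\le Z^2/(2\tau)$ otherwise. Optimizing over $\tau$ gives, for $j\ge0$,

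$$\rho_P(2^j)\le\int_0^{2^{-j}}Z^*+\Big(2^{-j}\int_{2^{-j}}^1(Z^*)^2\Big)^{1/2}\le\sum_{l>j}z_l+\sum_{1\le l\le j}2^{(l-j)/2}z_l .$$

With $u_l=2^{l/q}z_l$, this reads

$$2^{j/q}\rho_P(2^j)\le\sum_{l>j}2^{-(l-j)/q}u_l+\sum_{1\le l\le j}2^{-(j-l)(1/2-1/q)}u_l .$$

Both kernels are summable because $q>2$. Young's convolution inequality, the lower bound above, and the monotonicity of $\rho_P$ and $Z^*$ now show that the three quantities

$$\sum_{t\ge1}\rho_P(t)^q,\qquad\sum_{l\ge1}u_l^q=\sum_{l\ge1}2^{-l\alpha}Z^*(2^{-l})^q,\qquad\int_0^1u^{\alpha-1}Z^*(u)^q\,du$$

agree up to factors depending on $\alpha$. By Fubini's theorem, the integral equals $(q/\alpha)I_\alpha(P)$. □

**Corollary 2.** *The following are equivalent.*

1. *$I_{\alpha\vee1}(P)<\infty$.*
2. *Algorithm 1 has regret at most of the Gaussian order, uniformly over $\mathcal I(P)$.*
3. *Some policy has regret at most of the Gaussian order on each instance of $\mathcal I(P)$, with a constant that may depend on the instance.*

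*Proof.* Corollary 1 and Lemmas 2 and 7 show that 1 implies 2, and 2 clearly implies 3. If 1 fails, Lemma 7 shows that the ratio of $\sum_{t\le T}\rho_P(t)^q$ to the Gaussian order tends to infinity. The single instance in Theorem 3 then violates 3. □

Robust estimation is essential in Corollary 2. In the instances of Theorem 3, suppose that an agent sees every $Y_t$ and compares $W$ with the sample mean $\bar Y_t$. Its total regret is at least a constant times $\sum_t\mathbb P(|\bar Y_t-\theta_s|>1)$. This series diverges whenever the variance is infinite [Erdős, 1949], however large $\alpha$ is.

**Corollary 3.** *Over the standard instances that satisfy (3), the minimax regret is of order $T^{\frac{1-\alpha\delta}{1+\delta}}$, $\log T$ or $1$, according as $\alpha\delta<1$, $\alpha\delta=1$ or $\alpha\delta>1$. For stationary errors the orders are the same, except that the minimax regret is bounded when $\alpha\delta=1$ and $\delta<1$. Algorithm 1 attains all of these orders.*

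*Proof.* The general upper bounds follow from Theorem 2 and (6), since $1-q\eta=(1-\alpha\delta)/(1+\delta)$. Theorem 5 gives the lower bound for $\alpha\delta<1$, with stationary errors. Theorem 4 gives it for $\alpha\delta=1$. Theorem 3, with $P$ a small symmetric two-point law, gives the constant lower bounds, and the stationary $\log T$ bound for $\alpha=\delta=1$.

Now let the errors be stationary, with $\alpha\delta=1$ and $\delta<1$. Let $P$ be the average of the marginal error laws of the arms. We may assume that $P$ is not a point mass. Then $\bar\rho\le K\rho_P$. Put $G(x)=\mathbb P(|Z|>x)$. By Markov's inequality,

$$(xG(x))^\alpha=x^\delta G(x)\,\big(x^{1+\delta}G(x)\big)^{\alpha-1}\le\nu^{\alpha-1}x^\delta G(x).$$

Hence $I_\alpha(P)\le\nu^\alpha$. Lemma 7(b) and Theorem 2 bound the regret uniformly over the class. □

For two arms and $\alpha\delta<1$, in the parameter range of Theorem 5, Theorems 2 and 5 say more. For large $T$, the minimax regret is

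$$C_0\Big(\frac{\nu^{1/(1+\delta)}}{\sqrt\lambda}\Big)^{1+\alpha}\,T^{\frac{1-\alpha\delta}{1+\delta}}$$

up to factors depending only on $(\alpha,\delta)$. At $\alpha=1$, with $K$ and $p$ fixed, this improves the leading term of Kang and Kim [2023, Theorem 4] by a factor of order $(d/\gamma)(\log T)^{2\delta/(1+\delta)}$. Note that $d/\gamma\ge d^2$.

As an example, take $\alpha=1$ and the Student laws used in the experiments of Kang and Kim [2023]. With $a\in(1,2)$ degrees of freedom, $\mathbb EH_\tau(Z)$ is of order $\tau^{1-a}$ for large $\tau$, so $\rho_P(n)\asymp n^{1/a-1}$. With $a=2$ it is of order $(\log\tau)/\tau$, so $\rho_P(n)^2\asymp(\log n)/n$. For their choices $a=1.1$, $1.5$ and $2$, the optimal regret over $\mathcal I(P)$ is therefore of order $T^{9/11}$, $T^{1/3}$ and $(\log T)^2$.

## 8 CONCLUSION

Under a margin condition, the cost of heavy tails is determined by the mean absolute error of the sample mean, through the sum (1). This gives an exact test for when heavy tails leave the regret order unchanged. It also gives the minimax orders under a moment bound, and it separates i.i.d. errors from martingale errors. One algorithm attains all of these orders.

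We have not optimized the constants, and $C_2$ in Theorem 2 is large. Our lower bounds use two arms that are both optimal somewhere, so they do not address the dependence on $K$ or the cost of the arms in $K_{sub}$.
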